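\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iskl}{I_{\mathrm{SKL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gen}{\mathrm{gen}}

\begin{document}

\title{Individual Sample Information of the Gibbs Algorithm: A Replace-One Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Bu showed that, for the Gibbs algorithm with a bounded loss, the symmetrized KL information between the hypothesis and $n$ training samples agrees with the sum of its individual sample counterparts up to $o(1/n)$. Their proof rests on a series of asymptotic expansions. We give a short proof that uses no expansion and no limit. The gap is written exactly in terms of a ratio of two partition functions, Jensen's inequality removes the hypothesis from this expression, and the bounded differences inequality controls what is left. The argument also gives more: for a loss in $[0,C]$ and inverse temperature $\gamma$, the gap lies between $0$ and $\gamma^4C^4/(8n^2)$ for every $n$. A coin-tossing example shows that the rate is optimal and that the constant is within a factor of two of the best possible.
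\end{abstract}

\section{Introduction}

The information-theoretic approach to generalization~\cite{russo,xu} measures overfitting by the dependence between the learned hypothesis $W$ and the training set $S=(Z_1,\dots,Z_n)$. Bu, Zou and Veeravalli~\cite{bu} observed that measuring this dependence one sample at a time gives bounds that are sharper and easier to estimate.

For the Gibbs algorithm, Aminian et al.~\cite{aminian21,aminian24} proved that the expected generalization error equals the symmetrized KL information $\Iskl(W;S)$ divided by the inverse temperature. Since $\Iskl$ does not obey the usual chain rule, it is not clear that this formula can be split over the samples. The error made in splitting it is the gap
\begin{equation}\label{eq:gap}
\Delta_n\triangleq \Iskl(W;S)-\sum_{i=1}^n\Iskl(W;Z_i).
\end{equation}
The main theorem of Zhu and Bu~\cite[Theorem~3]{zhu} states that $\Delta_n=o(1/n)$ for i.i.d.\ samples, any bounded loss, any prior and any fixed inverse temperature. Their proof, the only one we know of, determines the limits of several rescaled densities and Jensen gaps, and then shows that the leading term integrates to zero.

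This paper proves that theorem by replacing a single training sample with an independent copy. The device comes from algorithmic stability~\cite{bousquet} and has been applied to the Gibbs algorithm in~\cite{raginsky,kuzborskij} and~\cite[Theorem~4]{aminian24}. In particular, the ratio of partition functions that we use appears, together with Jensen's inequality, in~\cite{kuzborskij}. Our estimate on this ratio is an instance of the weak interactions of Maurer and Pontil~\cite{maurerpontil}, whose examples include functionals of Gibbs measures; see also~\cite{maurer} for related concentration arguments. What we add is an identity that makes these familiar tools apply to $\Delta_n$. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:non} gives the identity and a two-sided bound on $\Delta_n$ for every $n$, which contains the theorem of Zhu and Bu. The whole proof is in Appendix~\ref{app:A} and uses no result of~\cite{zhu}.
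\item Section~\ref{sec:asy} derives the asymptotic equivalence of the two terms in~\eqref{eq:gap}, with the exact constant, and compares the two proofs.
\item Section~\ref{sec:ex} shows that the order of our bound cannot be improved.
\end{itemize}

\section{Preliminaries}

We fix notation and state the one concentration inequality that we need. Logarithms are natural.

\subsection{Relevant Information Measures}

The symmetrized KL information is the sum of the mutual information and the lautum information~\cite{palomar}:
\begin{align*}
\Iskl(W;X)&\triangleq D(P_{W,X}\Vert P_W\otimes P_X)\\
&\quad+D(P_W\otimes P_X\Vert P_{W,X}).
\end{align*}
Suppose that $P_{W|X=x}$ has a density $q(w|x)$ with respect to a fixed probability measure, with $\log q$ bounded, and let $q(w)$ be the marginal density. Let $X'$ be a copy of $X$ independent of $(W,X)$. The two divergences are $\E\log[q(W|X)/q(W)]$ and $\E\log[q(W)/q(W|X')]$, so
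\begin{equation}\label{eq:skl}
\Iskl(W;X)=\E\log\frac{q(W|X)}{q(W|X')}.
\end{equation}

\subsection{The Gibbs Algorithm and Its Generalization Error}

Let $\mathcal W$ and $\mathcal Z$ be arbitrary measurable spaces, and let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\mu$ on $\mathcal Z$. Throughout, the loss $\ell:\mathcal W\times\mathcal Z\to[0,C]$ is measurable. This covers every bounded loss, since adding a constant to $\ell$ does not change the algorithm. The empirical and population risks are
\[
L_e(w,s)\triangleq\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad
L_\mu(w)\triangleq\E\,\ell(w,Z_1),
\]
and the expected generalization error is $\gen\triangleq\E[L_\mu(W)-L_e(W,S)]$.

Given a prior probability measure $\pi$ and an inverse temperature $\gamma>0$, the Gibbs algorithm draws $W$ from the $\pi$-density
\begin{equation}\label{eq:gibbs}
p(w|s)\triangleq\frac{e^{-\gamma L_e(w,s)}}{V(s)},\quad
V(s)\triangleq\int e^{-\gamma L_e(w,s)}\,\pi(dw).
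\end{equation}
Since $|\log p|\le\gamma C$, all the integrands below are bounded.

\subsection{Other Notations and a Standard Inequality}

Let $S'=(Z_1',\dots,Z_n')$ be a copy of $S$ independent of $(W,S)$. We write $Z^{-i}$ for the samples other than $Z_i$, and $S^{(i)}$ for the training set with $Z_i$ replaced by $Z_i'$.

We use the bounded differences inequality in its exponential form (\cite{mcdiarmid}; see also~\cite[proof of Theorem~6.2]{blm}). If $X_1,\dots,X_m$ are independent, and a bounded measurable function $H=H(X_1,\dots,X_m)$ changes by at most $c$ whenever one argument is changed, then
\begin{equation}\label{eq:bd}
\log\E\,e^{H}\le\E H+mc^2/8.
\end{equation}
This is Hoeffding's lemma applied to each coordinate in turn.

\section{Non-asymptotic Results}\label{sec:non}

Our analysis concerns the effect of one replacement on the log-partition function,
\begin{equation}\label{eq:F}
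F_i\triangleq\log V(S)-\log V(S^{(i)}).
\end{equation}
This variable does not involve $W$. It has mean zero, because $S$ and $S^{(i)}$ have the same law. The first theorem shows that it determines the gap.

\begin{theorem}\label{thm:id}
For the Gibbs algorithm~\eqref{eq:gibbs},
\begin{equation}\label{eq:id}
\Delta_n=\sum_{i=1}^n\E\log\E\big[e^{F_i}\,\big|\,W,Z_i,Z_i'\big].
\end{equation}
\end{theorem}

Conditioning on $W$ makes the samples dependent, so the inner expectation is hard to evaluate. We do not need to evaluate it. By concavity of the logarithm, deleting $W$ from the conditioning can only increase the right side of~\eqref{eq:id}, and it makes the samples $Z^{-i}$ independent again. Each of them has very little influence on $F_i$.

\begin{lemma}\label{lem:diff}
For $j\neq i$, changing the value of $Z_j$ changes $F_i$ by at most $(\gamma C/n)^2$.
\end{lemma}

Together with~\eqref{eq:bd}, these two statements give our main result.

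\begin{theorem}\label{thm:main}
If $\ell(w,z)\in[0,C]$, then for every $n\ge1$ and $\gamma>0$,
\begin{equation}\label{eq:main}
0\le\Delta_n\le\frac{\gamma^4C^4(n-1)}{8n^3}.
\end{equation}
\end{theorem}

All three proofs are in Appendix~\ref{app:A}. They apply unchanged to independent samples with different laws.

\begin{remark}
In~\cite[Remark~1]{zhu} the gap is said to take either sign, with reference to an example in~\cite{aminian21}. Theorem~\ref{thm:main} shows that a negative $\Delta_n$ cannot arise from~\eqref{eq:gibbs} with a bounded loss and independent samples. This half of the theorem can also be deduced from the replace-one formula~\cite[Theorem~4]{aminian24} and the joint convexity of the KL divergence.
\end{remark}

\section{Asymptotic Results}\label{sec:asy}

We now fix $\ell$, $\mu$, $\pi$ and $\gamma$, and let $n\to\infty$.

\subsection{Asymptotics of the Gap}

The main theorem of~\cite{zhu} is read off from~\eqref{eq:main}.

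\begin{corollary}\label{cor:zb}
For every bounded loss,
\[
\sum_{i=1}^n\Iskl(W;Z_i)-\Iskl(W;S)=O\Big(\frac1{n^2}\Big)=o\Big(\frac1n\Big).
\]
\end{corollary}

The estimate is uniform in $\mu$, $\pi$ and $\ell\in[0,C]$. The conclusion $o(1/n)$ also survives if $\gamma$ grows with $n$, provided that $\gamma=o(n^{1/4})$.

\subsection{Asymptotics of the Information Measures}

To pass from a small gap to asymptotic equivalence, we need the size of one of the two terms. Let $P_W^\infty$ be the probability measure with $\pi$-density proportional to $e^{-\gamma L_\mu(w)}$, and put
\[
\sigma^2\triangleq\int\Var_{P_W^\infty}\big(\ell(\cdot,z)-L_\mu\big)\,\mu(dz).
\]
The next statement recovers~\cite[Theorem~2 and Corollary~4]{zhu}, and adds a rate for the ratio.

\begin{theorem}\label{thm:equiv}
For every bounded loss,
\[
\lim_{n\to\infty}n\Iskl(W;S)=\lim_{n\to\infty}n^2\Iskl(W;Z_1)=\gamma^2\sigma^2.
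\]
If $\sigma=0$, both information measures vanish for every $n$. If $\sigma>0$, then
\[
\frac{\sum_{i=1}^n\Iskl(W;Z_i)}{\Iskl(W;S)}=1-O\Big(\frac1n\Big).
\]
\end{theorem}

Zhu and Bu also prove that $\gen\le\gamma C^2/((4-\delta)n)$ for each small $\delta>0$ and all sufficiently large $n$~\cite[Theorem~5]{zhu}. Knowing the sign of the gap removes both qualifications.

\begin{corollary}\label{cor:gen}
For every $n\ge1$, we have $0\le\gen\le\gamma C^2/(4n)$.
\end{corollary}

These two consequences are proved in Appendix~\ref{app:B}. Neither is needed for Corollary~\ref{cor:zb}.

\subsection{Comparison with the Earlier Proof}

The proof in~\cite{zhu} also begins with an exact formula. There, each summand of the gap is the difference between two expectations of a Jensen gap, taken under $P_{W,Z_i}$ and under $P_W\otimes\mu$. The Jensen gap itself is of order $1/n$, while the difference must be shown to be $o(1/n^2)$. Exhibiting this cancellation takes five lemmas. They involve an infinite product space, Taylor expansions of the posterior with uniform remainders, moment bounds for sums, the strong law of large numbers and dominated convergence.

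In~\eqref{eq:id}, each summand is a single nonnegative quantity that is already $O(1/n^3)$, so an upper bound suffices. The only cancellation is the symmetry $\E F_i=0$. The sharp asymptotics of $\Iskl(W;Z_i)$, which precede the main theorem in~\cite{zhu}, become a consequence of it.

\section{Example}\label{sec:ex}

We test Theorem~\ref{thm:main} on the coin-tossing problem of~\cite[Remark~3]{zhu}, with the symbols relabeled.

\textbf{Tossing a fair coin.}
Let $\mathcal W=\mathcal Z=\{-1,1\}$, let $\mu$ and $\pi$ be uniform, and let $\ell(w,z)=(1-wz)/2$, so that $C=1$. With $m=\E[WZ_1]$, the calculation in Appendix~\ref{app:C} gives
\begin{equation}\label{eq:coin}
\Iskl(W;S)=\frac{\gamma m}{2},\quad \Iskl(W;Z_i)=m\operatorname{artanh}m,
\end{equation}
and
\begin{equation}\label{eq:coinlim}
\lim_{n\to\infty}n^2\Delta_n=\frac{\gamma^4}{16}.
\end{equation}
Thus the order $1/n^2$ in~\eqref{eq:main} is attained by a bounded loss, and the factor $1/8$ cannot be replaced by anything below $1/16$.

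\onecolumn
\appendices

\section{Non-asymptotic Results}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:id}}

\begin{proof}
Put $D_i=\frac{\gamma}{n}\big(\ell(W,Z_i')-\ell(W,Z_i)\big)$. Apply~\eqref{eq:skl} with $X=S$. Since $\E\log V(S)=\E\log V(S')$, we obtain the identity of~\cite{aminian21},
\begin{equation}\label{eq:joint}
\Iskl(W;S)=\sum_{i=1}^n\E D_i=\gamma\cdot\gen.
\end{equation}
Fix $i$, and write $(z,t)$ for the dataset with $i$th sample $z$ and remaining samples $t$. Given $Z_i=z$, the hypothesis has density $p_i(w|z)=\int p(w|z,t)\,\mu^{n-1}(dt)$. Given $(W,Z_i,Z_i')=(w,z,z')$, Bayes' rule shows that $Z^{-i}$ has density $p(w|z,t)/p_i(w|z)$ with respect to $\mu^{n-1}$. Hence, by~\eqref{eq:gibbs},
\[
\frac{p_i(W|Z_i')}{p_i(W|Z_i)}
=\E\bigg[\frac{p(W|S^{(i)})}{p(W|S)}\,\bigg|\,W,Z_i,Z_i'\bigg]
=e^{-D_i}\,\E\big[e^{F_i}\,\big|\,W,Z_i,Z_i'\big].
\]
Take logarithms and then expectations. By~\eqref{eq:skl}, the left side becomes $-\Iskl(W;Z_i)$. Summing over $i$ and using~\eqref{eq:joint} gives~\eqref{eq:id}.
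\end{proof}

\subsection{Proof of Lemma~\ref{lem:diff}}

\begin{proof}
Fix a dataset $s$ and replacement values $z_i'$, $z_j'$. For $k\in\{i,j\}$ let $f_k(w)=\frac{\gamma}{n}\big(\ell(w,z_k)-\ell(w,z_k')\big)$, and define
\[
\phi(u,v)=\log\int e^{-\gamma L_e(w,s)+uf_i(w)+vf_j(w)}\,\pi(dw).
\]
Then $F_i$ equals $\phi(0,0)-\phi(1,0)$ before $z_j$ is changed to $z_j'$, and $\phi(0,1)-\phi(1,1)$ afterwards. These two values differ by $\int_0^1\!\int_0^1\partial_u\partial_v\phi\,du\,dv$. The derivative $\partial_u\partial_v\phi$ is the covariance of $f_i$ and $f_j$ under the probability measure whose $\pi$-density is proportional to the integrand above. Since $|f_i|,|f_j|\le\gamma C/n$, its absolute value is at most $(\gamma C/n)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For each $i$,
\[
0=\E F_i
\le\E\log\E\big[e^{F_i}\,\big|\,W,Z_i,Z_i'\big]
\le\E\log\E\big[e^{F_i}\,\big|\,Z_i,Z_i'\big]
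\le\E F_i+\frac{n-1}{8}\Big(\frac{\gamma C}{n}\Big)^4.
\]
The first two inequalities are the conditional Jensen inequality for the logarithm. The third is~\eqref{eq:bd}, applied for fixed $(Z_i,Z_i')$ to the $n-1$ independent variables $Z^{-i}$, with $c=(\gamma C/n)^2$ from Lemma~\ref{lem:diff}. Now sum over $i$ and use Theorem~\ref{thm:id}.
\end{proof}

\section{Asymptotic Results}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:equiv}}

\begin{proof}
Let $h(w)=\ell(w,Z_1')-\ell(w,Z_1)$. For $u\in[0,1]$, let $Q_u$ be the random probability measure with $\pi$-density proportional to $\exp\big(-\gamma L_e(w,S)-u\gamma h(w)/n\big)$. Thus $Q_0$ and $Q_1$ are the Gibbs posteriors for $S$ and $S^{(1)}$.

The summands in~\eqref{eq:joint} are equal, so $\Iskl(W;S)=\gamma\,\E\int h\,dQ_0$. Exchanging $Z_1$ and $Z_1'$ shows that this is also $-\gamma\,\E\int h\,dQ_1$. Averaging the two expressions and using $\frac{d}{du}\int h\,dQ_u=-\frac{\gamma}{n}\Var_{Q_u}(h)$, we get
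\begin{equation}\label{eq:var}
n\Iskl(W;S)=\frac{\gamma^2}{2}\,\E\int_0^1\Var_{Q_u}(h)\,du.
\end{equation}
Take the samples from one infinite i.i.d.\ sequence. By the strong law of large numbers and Fubini's theorem, almost surely $L_e(w,S)\to L_\mu(w)$ for $\pi$-almost every $w$. On this event, bounded convergence gives $\Var_{Q_u}(h)\to\Var_{P_W^\infty}(h)$ for every $u$.

The function $h$ is the difference of $\ell(\cdot,Z_1')-L_\mu$ and $\ell(\cdot,Z_1)-L_\mu$. These random functions are independent and have mean zero at each $w$, so their covariance under $P_W^\infty$ has mean zero. Hence $\E\Var_{P_W^\infty}(h)=2\sigma^2$, and bounded convergence in~\eqref{eq:var} yields $n\Iskl(W;S)\to\gamma^2\sigma^2$. By Theorem~\ref{thm:main},
\[
n^2\Iskl(W;Z_1)=n\Iskl(W;S)-n\Delta_n\longrightarrow\gamma^2\sigma^2.
\]
If $\sigma>0$, it also follows that $\Delta_n/\Iskl(W;S)=O(1/n)$.

If $\sigma=0$, then almost surely $h$ is constant $P_W^\infty$-almost everywhere. Every $Q_u$ is equivalent to $P_W^\infty$, so~\eqref{eq:var} vanishes for every $n$. The terms $\Iskl(W;Z_i)$ then vanish too, because they are nonnegative and $\Delta_n\ge0$.
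\end{proof}

\subsection{Proof of Corollary~\ref{cor:gen}}

\begin{proof}
Let $\tau=\sup_A|P_{W,Z_1}(A)-(P_W\otimes\mu)(A)|$. By~\eqref{eq:joint}, $0\le\gen=\E[\ell(W,Z_1')-\ell(W,Z_1)]\le C\tau$. Pinsker's inequality bounds each of the two divergences in $\Iskl(W;Z_1)$ from below by $2\tau^2$. Since $\Delta_n\ge0$,
\[
4\,\gen^2\le 4C^2\tau^2\le C^2\Iskl(W;Z_1)\le\frac{C^2}{n}\Iskl(W;S)=\frac{\gamma C^2}{n}\,\gen,
\]
which gives the claim.
\end{proof}

\section{Coin-Tossing Example}\label{app:C}

By symmetry $W$ is uniform, so $(W,Z_i)$ takes the value $(w,z)$ with probability $(1+mwz)/4$. Therefore
\[
\Iskl(W;Z_i)=\sum_{w,z}\frac{mwz}{4}\log(1+mwz)=m\operatorname{artanh}m.
\]
Also $\gen=m/2$, so~\eqref{eq:joint} gives the other half of~\eqref{eq:coin}.

Put $\theta=\gamma/(2n)$ and $M=\sum_{j=1}^nZ_j$. Then $\E[W|S]=\tanh(\theta M)$, so $m=\E[Z_1\tanh(\theta M)]$. We have $\E[Z_1M]=1$, $\E[Z_1M^3]=3n-2$ and $\E|M|^5\le(\E M^6)^{5/6}\le(15n^3)^{5/6}$. Since $\tanh y=y-y^3/3+O(|y|^5)$ uniformly on $\mathbb R$,
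\[
m=\theta-n\theta^3+O(n^{-5/2}),\qquad
\operatorname{artanh}m=m+O(n^{-3}).
\]
Consequently,
\[
\Delta_n=nm\,(\theta-\operatorname{artanh}m)=n^2\theta^4+O(n^{-5/2})=\frac{\gamma^4}{16n^2}+O(n^{-5/2}),
\]
which proves~\eqref{eq:coinlim}.

\end{document}
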